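# Learning Exponentially Faster with Positional Embeddings That Are Later Dropped

Claude

*Autonomous unpublished manuscript*

## Abstract

DroPE trains a transformer with rotary positional embeddings (RoPE), removes them, and briefly recalibrates. The final model has no positional embeddings (NoPE), so it is natural to ask whether a better optimizer could have reached it directly. We prove that the detour can save an exponential factor, even when the target does not depend on word order. We construct a needle-in-a-haystack task on which three things hold. First, every algorithm that learns from noisy gradients of fixed-depth NoPE transformers, with analytic activations and controlled weights, needs exponential cost. Second, a one-layer RoPE model fits the task at polynomial cost, but is near chance on freely placed needles under every frequency rescaling. Third, the same recipe with RoPE dropped succeeds at every context length, using a logarithmic temperature rule. The lower bound rests on a structural theorem: NoPE gradients are almost low-degree polynomials in the position of a needle. It also gives a sharp law. When the positional cue first appears in the $k$-th moment, training at length $T$ costs $T^{2k+o(1)}$ with NoPE and $\operatorname{polylog}T$ with DroPE.

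## 1 Introduction

Causal transformers can represent position without positional embeddings (Haviv et al., 2022; Kazemnejad et al., 2023), yet they train better with them. Gelberg et al. (2025) exploit this by using RoPE (Su et al., 2024) only during pretraining. Their method, DroPE, extends the context of large language models without long-context training. They interpret positional embeddings as a scaffold, needed while a model is built and harmful afterwards.

Existing theory does not establish this interpretation. Their Theorem 3.4 bounds certain NoPE gradients at initialization, assuming nearly equal embeddings. It leaves open whether another initialization, another optimizer, or slightly longer training would close the gap. The success of recalibration is supported only by experiments.

In this work, we prove the scaffold effect from start to finish on one task. Each word has a hidden sign, and the label of a document is the product of the signs of its $n$ words. A one-layer NoPE transformer represents this rule. In the training data, word placement also gives a clue to the signs. RoPE can use the clue to learn the signs, after which the clue is no longer needed.

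| Recipe | Training cost | Accuracy on long, freely arranged documents |
|---|---|---|
| NoPE throughout, any optimizer | $2^{\Omega(n)}$ | near chance below that cost |
| RoPE throughout, our recipe | $\operatorname{poly}(n)$ | near chance under every rescaling |
| Same recipe with RoPE dropped | $\operatorname{poly}(n)$ | $1-\varepsilon$ at every length |

**Contributions.**

1. In Section 3, we show that NoPE gradients see a needle's position essentially only through its low moments. This gives a lower bound over entire training runs, and a matching upper bound.
2. In Section 4, we show that gradient descent with RoPE learns the hidden signs, but yields a predictor that keeps relying on position.
3. In Section 5, we prove that dropping RoPE and recalibrating gives a predictor valid at all lengths. Theorem 5.2 states the resulting separation.

## 2 Preliminaries

**NoPE transformers.** A depth-$L$ model with parameters $\theta$ starts from $h_i^{(0)}=\mathsf E(x_i)$. Each head of layer $l$ computes

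$$
s_{ij}=\mathsf Q(h_i^{(l-1)})^\top \mathsf K(h_j^{(l-1)}),\qquad
\alpha_{ij}=\operatorname{softmax}(s_{i1},\dots,s_{ii})_j,\qquad
z_i=\sum_{j\le i}\alpha_{ij}\mathsf V(h_j^{(l-1)}).
$$

A map $\Phi$ then produces $h_i^{(l)}$ from $h_i^{(l-1)}$ and the head outputs at position $i$. The loss is

$$
\ell(x,y)=\ell^{\rm ans}(h_T^{(L)},y)+\frac1T\sum_{i<T}\ell^{\rm next}(h_i^{(L)},x_{i+1}),
$$

where the next-token term may be zero. We call $\mathsf E,\mathsf Q,\mathsf K,\mathsf V,\Phi,\ell^{\rm ans},\ell^{\rm next}$ the *tokenwise maps*. They depend on $\theta$ and may differ between layers and heads. Unmarked norms are Euclidean.

**Definition 2.1 (Regularity).** Let $B\ge10$ be an integer. The model is *$B$-regular at $\theta$* if it has at most $B$ heads per layer and the following holds. Around every vector argument $h$ that it receives in a forward pass, each tokenwise map extends holomorphically, with norm at most $B$, to

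$$\|h'-h\|<1/B,\qquad \|\theta'-\theta\|<1/B.$$

This is required for all token and label arguments.

Pre-norm transformers with RMSNorm, SwiGLU, optional QKNorm and cross-entropy are regular, with $B$ polynomial in their size and weights (Appendix A). Sharp attention is allowed.

**Learning from gradients.** A *NoPE learner* makes $S$ adaptive queries. In each, it picks a NoPE architecture of depth at most $L$ and a $B$-regular parameter. It receives the population gradient plus independent $\mathcal N(0,\tau^2I)$ noise. Its other computation is unrestricted, so any initialization, optimizer or restart strategy is covered. Its **cost** is $S/\tau^2$. This models the number of examples used when noise level $\tau$ corresponds to a batch of size $\tau^{-2}$. We charge RoPE training in the same way.

**The task.** Fix an odd $n\ge3$. The vocabulary has a start token, an end token, a haystack alphabet $\mathcal H$ with $1\le|\mathcal H|\le n$, and a set $\mathcal W$ of $2n$ *words*. A hidden *lexicon* $a:\mathcal W\to\{\pm1\}$ is chosen uniformly among those with $n$ words of each sign.

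A document contains $n$ independent uniform words $w_1,\dots,w_n$, called *needles*. Its other interior tokens are independent and uniform in $\mathcal H$. Its label is

$$y=\prod_{t=1}^n a(w_t).$$

For training, fix an *order* $k\ge1$, put $m=4k+7$, and take $N\ge m$. The interior consists of $n$ blocks. Block $t$ has $N+\xi_t$ haystack tokens, then $w_t$, then $N+m-\xi_t$ haystack tokens, where $0\le\xi_t\le m$. The length is

$$T=n(2N+m+1)+2\le4nN.$$

Let $\Delta_t$ be the distance from $w_t$ to the end token. Appendix A constructs two laws $\mu_t^\pm$ for $\Delta_t$ such that

$$
\pm\cos\Delta\ge0.87\ \text{ on }\operatorname{supp}\mu_t^\pm,\qquad
\mathbb E_{\mu_t^+}p=\mathbb E_{\mu_t^-}p\ \text{ for all polynomials with }\deg p<k. \tag{1}
$$

The training distribution $\mathcal D_a$ sets $b_t=y\,a(w_t)$ and draws $\Delta_t\sim\mu_t^{b_t}$, independently given the words. Thus words that agree with the label fall on the beat of the top RoPE frequency $\omega_1=1$, and the others fall off it.

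A *test distribution* has any length $T'\ge T$ and any needle positions chosen independently of the words.

## 3 Training without positional embeddings can be exponentially slow

> **Observation 1.** A positional cue that first appears in the $k$-th moment reaches NoPE gradients with strength at most about $T^{-k}$. This holds at every regular parameter, so training within that class cannot remove the obstruction.

### 3.1 Theoretical analysis

All proofs are in Appendix B. Put $\Gamma=B^{14L}$ and $\Lambda=B^{25L}$.

**Warm-up: deletion is reweighting.** Give token $j$ a multiplicity $\nu_j$, replacing the attention weights by

$$\frac{\nu_je^{s_{ij}}}{\sum_{j'\le i}\nu_{j'}e^{s_{ij'}}}.$$

In a NoPE transformer, setting $\nu_j=0$ has exactly the same effect on the other tokens as deleting token $j$. With RoPE this fails, because a deletion changes every relative distance that spans it. For NoPE, we can therefore study edits of the input by making the multiplicities complex.

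**Proposition 3.1.** Let a NoPE model be $B$-regular at $\theta$. Suppose that, on some input, every attention row has mass at most $\eta>0$ on a set $I$ of positions. Put $R=1/(\Gamma\eta)$, and set $\nu_j=1$ outside $I$. Then all hidden states and individual loss terms are holomorphic, with norm at most $B$, on

$$|\nu_j-1|<R\quad(j\in I),\qquad\|\theta'-\theta\|<1/\Gamma .$$

When $R>1$, Cauchy's estimate bounds the joint interaction of $k$ deletions by $B(R-1)^{-k}$.

**NoPE gradients see only low moments.** Moving a needle amounts to deleting haystack tokens on one side and restoring them on the other. We show that no head can concentrate on tokens deep inside a random haystack, so Proposition 3.1 applies to such moves.

**Theorem 3.2.** Suppose $B\ge n(k+3)\ln T$, and let a NoPE model be $B$-regular at $\theta$. Fix the words, the label and all blocks but one. Let $g(\xi)$ be the mean of $\nabla_\theta\ell$ over the haystack of the remaining block when its offset is $\xi$. If two laws $\mu,\mu'$ on $\{0,\dots,m\}$ agree on polynomials of degree less than $k$, then

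$$\|\mathbb E_\mu g-\mathbb E_{\mu'}g\|\le\Lambda\left(\frac{\Lambda m^2}{N}\right)^k .$$

Without the positional cue, the learner faces an unknown parity.

**Theorem 3.3.** Suppose $B\ge n(k+3)\ln T$, and put

$$\delta=n\Lambda\left[\left(\frac{\Lambda m^2}{N}\right)^k+2^{-n/4}\right].$$

For any NoPE learner, let $P_a$ be the law of its transcript on $\mathcal D_a$. There is a law $P_0$, independent of $a$, such that

$$\mathbb E_a\operatorname{TV}(P_a,P_0)\le\tfrac12\delta\sqrt{\rm cost}.$$

Any classifier it outputs has expected accuracy at most $\frac12+\frac12\delta\sqrt{\rm cost}$, both on $\mathcal D_a$ and on every test distribution.

**The exponent is attained.** The causal mask does transmit the $k$-th moment, if gradients are measured accurately enough.

**Proposition 3.4.** One query to a two-layer, $O(\log T)$-regular NoPE model, at cost $1024n^4(2T)^{2k}$, recovers $a$ with probability at least $1-2ne^{-n^2/2}$.

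## 4 RoPE learns the lexicon but keeps relying on position

**Model.** We use one head with one rotary plane of frequency $1$. The query is $(r,0)$, where $r=2\ln T$. Every word has key $(1,0)$ and a trainable scalar value $u(w)$. Other tokens have zero keys and values. A needle at distance $\Delta$ has score $r\cos\Delta$ with RoPE, and score $r$ without it.

Let $\alpha_t$ be the attention paid by the end token to needle $t$. A residual MLP gives the output

$$
z=\sum_t\alpha_tu(w_t),\qquad f=z+\sum_{j=0}^{J-1}c_j\psi_j(z),\qquad
\psi_j(z)=\frac{\tanh(\lambda(z-\vartheta_j))+\tanh(\lambda(z+\vartheta_j))}{2},
$$

where $\vartheta_j=j/(32n)$ and $\lambda=8n\ln(4n)$. The loss is $\ln(1+e^{-yf})$.

**Recipe.** Choose any pretraining length $S_1\ge1$ and any $\varepsilon\in(0,\frac12]$. Put $\bar\kappa=2\ln(S_1+1)$ and $J=\lceil32n\bar\kappa\rceil$. Start from $u=0$ and $c=0$, and run noisy gradient descent on $\mathcal D_a$ in two phases.

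1. With RoPE on, train $u$ for $S_1$ steps with learning rate $2n$.
2. Train $c$ for $S_2=O(n^2\varepsilon^{-1}\log^3(S_1/\varepsilon))$ steps with learning rate $1/J$.

Appendix B.5 specifies $S_2$ and $\tau$. The cost is $\operatorname{poly}(n,S_1,1/\varepsilon)$, independent of $T$ and $k$. The *RoPE recipe* keeps the rotations in phase 2 and the *DroPE recipe* removes them. They are otherwise identical.

> **Observation 2.** While RoPE is present, the positional cue already explains the labels, and further training preserves the rule based on that cue.

**Theorem 4.1.** For every lexicon, with probability at least $1-\varepsilon$, the RoPE recipe has zero error on $\mathcal D_a$ but accuracy at most $\frac12+\frac1{2\sqrt n}$ on every test distribution. The second bound holds after any change of rotary frequency, position indices or attention temperature.

This covers position interpolation, NTK scaling and YaRN. The defect is reliance on the training placement, so it appears for freely placed needles at length $T$ as well.

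## 5 DroPE: keeping the lexicon and dropping the scaffold

> **Observation 3.** The signs learned through RoPE survive its removal. Recalibration then learns the order-free rule, which transfers to every length.

**Theorem 5.1.** For every lexicon, with probability at least $1-\varepsilon$, the DroPE recipe has the following properties.

1. Its error on $\mathcal D_a$ is at most $\varepsilon$.
2. At every length $T'\ge T$ and for every placement of the needles, its error is at most $\varepsilon$ once attention scores are multiplied by
$$\beta=1+\frac{\ln s}{r},\qquad s=\frac{T'-n}{T-n}.$$
3. Throughout training, its tokenwise maps are $B$-regular with $B=\operatorname{poly}(n,1/\varepsilon,\log(S_1+1),\log T)$.

The rule for $\beta$ has the form $1+c\ln s$ that Gelberg et al. fit empirically. The recalibration length $S_2$ grows only polylogarithmically with the pretraining length $S_1$.

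We can now state the main result. Say that a learner *succeeds* if its expected accuracy on $\mathcal D_a$ is at least $0.9$.

**Theorem 5.2 (Separation).** There is an absolute constant $C$ such that the following holds for every fixed depth $L\ge2$.

1. **Exponential gap.** Fix an integer $C'\ge C$. Take $k=n$, $B=n^{C'}$ and $N=2\Lambda m^2$, so that $T=\operatorname{poly}(n)$. As $n\to\infty$, DroPE succeeds at cost $\operatorname{poly}(n)$. Every successful NoPE learner has cost at least $2^{n/2}/\operatorname{poly}(n)$.
2. **Sharp law.** Fix $k$, and let $n$ be the least odd integer above $(\ln N)^2$. Take $(\ln T)^C\le B\le T^{o(1)}$. As $N\to\infty$, DroPE succeeds at cost $\operatorname{polylog}T$. The least cost of a successful NoPE learner is $T^{2k+o(1)}$.

In both cases, with probability at least $0.95$, DroPE outputs a $B$-regular one-layer NoPE model with the guarantees of Theorem 5.1.

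The solution therefore lies in the class that the NoPE learner searches. The gap comes entirely from the information carried by gradients.

## 6 Related work

The closest work is Gelberg et al. (2025), to whom the method and the scaffold interpretation are due. Kazemnejad et al. (2023) and Jerad et al. (2026) study what positional schemes can represent. Z. Wang et al. (2024) prove learning and length generalization with positional encodings that remain in the model. Length-dependent temperature appears in Chiang and Cholak (2022) and, for NoPE, in J. Wang et al. (2024). We know of no earlier superpolynomial training separation due to temporary positional embeddings.

Hahn (2020) and Barbero et al. (2024) bound the effect of individual tokens. Duerinckx et al. (2026) control first- and second-order token perturbations in a simplified causal model. Viewing attention as a function of a measure is standard (e.g., Furuya et al., 2025). We use complex multiplicities to control interactions of every order, including those in gradients.

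Our use of parity follows Kearns (1998) and Blum et al. (1994). The comparison with a random-label run follows Abbe and Sandon (2020). Moment matching is a standard source of hardness (Diakonikolas et al., 2017), and $k$ is analogous to the information exponent of Ben Arous et al. (2021). Side information is known to make parities easy through the input distribution (Daniely and Malach, 2020), a curriculum (Abbe et al., 2023), or intermediate supervision (Kim and Suzuki, 2024). Our two-phase analysis follows that tradition. Here, however, both learners train on the same distribution.

## 7 Discussion and extensions

Our results show that a component absent from the final model can be exponentially valuable during training. They concern a designed task and do not estimate the gap on natural language. The positive results train layer by layer, with fixed queries, keys and hidden MLP weights.

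The lower bound needs noisy gradients and analytic maps, so it does not cover ReLU. It is informative when $N>B^{25L}m^2$. Some relation between model size and length is to be expected, since a large enough NoPE model can decode positions and imitate a positional embedding. Two natural next steps are to treat realistic depths from random initialization, and to measure the moment order of positional cues in text.

## A Extended preliminaries

**Standard transformers are regular.** Consider the pre-norm architecture named after Definition 2.1. Let $W\ge2$ bound its depth, widths, head count, vocabulary size, absolute weights, inverse temperature, and the reciprocal of its normalization constant $\epsilon_0$.

Normalized vectors have norm $W^{O(1)}$. Hence so do the values, their averages and the residual stream, at every input length. Each tokenwise map is a bounded composition of:

- sums and bilinear maps;
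- the function $t\mapsto(\epsilon_0+t)^{-1/2}$ at $t\ge0$;
- coordinatewise sigmoids and log-sum-exp.

Each of these extends holomorphically to a $W^{-O(1)}$ neighborhood of its real arguments, with norm and derivative $W^{O(1)}$. Composing gives $B=W^{O(1)}$.

**A Lipschitz bound.** The Schwarz lemma on complex lines shows that each tokenwise map $\phi$ satisfies

$$\|\phi(h';\theta')-\phi(h;\theta)\|\le2B^2\max\{\|h'-h\|,\|\theta'-\theta\|\} \tag{2}$$

in the neighborhood of Definition 2.1. For $\theta'=\theta$, this holds for any two arguments that occur in forward passes. Indeed, if they are at least $1/B$ apart, the bound $2B$ suffices.

**The laws $\mu_t^\pm$.** Call the integer nearest to $j\pi$ the $j$-th *beat*. Its cosine has sign $(-1)^j$ and magnitude at least $\cos\frac12>0.87$. Consecutive beats differ by 3 or 4, so the $4k+8$ possible values of $\Delta_t$ contain at least $k+2$ beats.

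Choose consecutive beats $d_0<\dots<d_k$ among them with $\cos d_k>0$, and put

$$q_j=\prod_{i\ne j}(d_j-d_i)^{-1},\qquad Z=\tfrac12\sum_j|q_j|\le\tfrac12\sum_j\frac{3^{-k}}{j!(k-j)!}\le1.$$

The sign of $q_j$ is that of $\cos d_j$. The sum $\sum_jq_jp(d_j)$ is the divided difference $p[d_0,\dots,d_k]$, which vanishes when $\deg p<k$. In particular, $\sum_jq_j=0$.

Let $\mu_t^\pm$ give mass $|q_j|/Z$ to each $d_j$ with $\pm q_j>0$. These are probability laws satisfying (1), and for every function $p$,

$$\mathbb E_{\mu_t^+}p-\mathbb E_{\mu_t^-}p=p[d_0,\dots,d_k]/Z. \tag{3}$$

**Lemma A.1.** Under $\mathcal D_a$, each $b_t$ is a uniform sign, and at least one $b_t$ equals $1$. Conditional on $(b_1,\dots,b_n)$ and all positions, each $w_t$ is uniform on $\mathcal W$.

*Proof.* The signs $a(w_t)$ are independent and uniform, and $b_t=\prod_{t'\ne t}a(w_{t'})$. Since $n$ is odd, $\prod_tb_t=y^{n+1}=1$, so the $b_t$ cannot all be $-1$.

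Negating every $a(w_t)$ preserves $b$, and the positions depend on the words only through $b$. Thus $a(w_t)$ is conditionally uniform. The word $w_t$ is uniform within its sign class, and the two classes have equal size. ∎

## B Theoretical results and proofs

### B.1 Proof of Proposition 3.1

We show by induction that the layer-$l$ states are holomorphic and lie within

$$D_l=B^{9l+3}/\Gamma$$

of their original values. For $l=0$, this follows from (2).

For the inductive step, write $D=D_{l-1}$, so that $1/\Gamma\le D\le B^{-11}$. Queries, keys and values move by at most $2B^2D$ and still have norm at most $B$. Hence each new score $s'_{ij}$ satisfies $|s'_{ij}-s_{ij}|\le4B^3D$.

Fix a row $i$ and put $\chi_j=\nu_je^{s'_{ij}-s_{ij}}$. Then

$$\sum_j\alpha_{ij}|\chi_j-1|\le8B^3D+2\eta R\le9B^3D\le\tfrac12.$$

So $|\sum_j\alpha_{ij}\chi_j|\ge\frac12$, and the new output $z'_i$ is holomorphic. Write $v'_j$ for the new values and $\bar v=\sum_j\alpha_{ij}v'_j$. We have

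$$z_i'-\bar v=\frac{\sum_j\alpha_{ij}(\chi_j-1)(v'_j-\bar v)}{\sum_j\alpha_{ij}\chi_j}.$$

It follows that $\|z'_i-z_i\|\le36B^4D+2B^2D\le37B^4D$.

With at most $B$ heads, the argument of $\Phi$ moves by at most $38B^5D<1/B$. By (2), its output moves by at most $76B^7D\le D_l$. Finally, $D_L<1/B$, so the loss terms also stay in their domains. The norm bounds follow from Definition 2.1. ∎

Taking $I=\emptyset$ and applying Cauchy's estimate in each parameter direction bounds the gradient of each loss term by $B\Gamma$. Therefore

$$\|\nabla_\theta\ell\|\le2B\Gamma. \tag{4}$$

### B.2 Proof of Theorem 3.2

Call a stretch of haystack *mixed* if every $B$ consecutive positions in it contain all of $\mathcal H$. We number positions from the start of the stretch.

**Lemma B.1.** In a $B$-regular NoPE model, every attention row gives weight at most $B^{10L}/t$ to position $t$ of a mixed stretch.

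*Proof.* Put $G_l=B^{10l+2}$. We prove by induction that

$$\|h_t^{(l)}-h_{t'}^{(l)}\|\le G_l/t \tag{5}$$

whenever $t'<t\le t'+B$ carry the same token. At $l=0$ the left side is zero. Assume (5) at layer $l-1$, and write $G=G_{l-1}$.

*Attention weights.* Let $\rho=\lfloor t/(4B^3G)\rfloor$. Starting at $t$, move $\rho$ times to the preceding occurrence of the same token. Each move has length at most $B$. If $\rho\ge1$, all visited positions exceed $t/2>B$, so the moves are possible.

By (5), the visited states are within $2\rho G/t\le1/(2B^3)$ of the state at $t$. By (2), their scores under any query are within $1$ of the score of $t$. A row that sees $t$ sees all these positions, so its weight on $t$ is at most

$$\frac{e}{\rho+1}\le\frac{11B^3G}{t}. \tag{6}$$

*States.* If $t\le2B$, then (5) follows from $2B\le4B^2/t$. Otherwise $t'\ge t/2$. By (6), row $t$ has mass at most $22B^4G/t$ on positions $t'+1,\dots,t$. Removing them and renormalizing changes its output by at most $44B^5G/t$.

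Now replace its query by that of $t'$. Scores change by at most $2B^3G/t$, so the weights change by at most $4B^3G/t$ in $\ell^1$. Together, these steps give $\|z_t-z_{t'}\|\le45B^5G/t$. Applying (2) to $\Phi$,

$$\|h_t^{(l)}-h_{t'}^{(l)}\|\le2B^2(1+45B^6)G/t\le G_l/t.$$

This closes the induction. The lemma follows from (6), since $11B^3G_{L-1}\le B^{10L}$. ∎

We now prove the theorem. If $\Lambda m^2\ge N$, it follows from (4). Assume $\Lambda m^2<N$.

**One string for all offsets.** Put $N+m$ random haystack tokens on each side of the needle. In each of these two stretches, call positions $N,\dots,N+m-1$ *optional*. Give the $j$-th optional token multiplicity $\zeta_j$ on the left and $1-\zeta_j$ on the right. For $\zeta\in\{0,1\}^m$, the retained string has exactly the law of a document with offset $|\zeta|=\sum_j\zeta_j$.

Whenever a next-token target belongs to one of these stretches, replace that loss term by its average over targets in $\mathcal H$. This preserves expectations, because the target is independent of its prefix. It also preserves (4).

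The last token of each stretch is always retained. Hence every retained position $i$ now has a loss function $\ell_i$ that does not depend on $\zeta$. Define

$$F(\zeta,\theta')=\ell^{\rm ans}(h_{\rm end}^{(L)},y)+\frac1T\sum_{i\ne\rm end}\nu_i\,\ell_i(h_i^{(L)}).$$

Then $g(|\zeta|)=\mathbb E\nabla_\theta F(\zeta,\theta)$ for binary $\zeta$.

**Bounding differences.** By a union bound, both stretches are mixed except with probability at most

$$2Tn\,e^{-B/n}\le T^{-k}.$$

When they are mixed, Lemma B.1 lets us apply Proposition 3.1 to the optional positions, with

$$\eta=\frac{2mB^{10L}}{N},\qquad R=\frac{N}{2mB^{24L}}\in(2,T).$$

Thus $F$ is holomorphic when every $\zeta_j$ is at distance less than $R-1$ from $[0,1]$ and $\|\theta'-\theta\|<1/\Gamma$. On this domain $\sum_i|\nu_i|\le T+2m(1+R)\le2T$, so $|F|\le3B$.

Let $\mathsf D$ be the forward difference in $\xi$, and let $\xi+k\le m$. Fix $m-k$ coordinates of $\zeta$ to binary values with sum $\xi$. Then $\mathsf D^kg(\xi)$ is the expected alternating sum of $\nabla_\theta F$ over the other $k$ coordinates.

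On the mixed event, this sum is the integral over $[0,1]^k$ of the mixed derivative of $\nabla_\theta F$ in those coordinates. Cauchy's estimate bounds its component in any unit parameter direction by $3B\Gamma(R-1)^{-k}$. Off that event, (4) bounds the sum by $2^k\cdot2B\Gamma$. Hence

$$\|\mathsf D^kg(\xi)\|\le5B\Gamma(2/R)^k.$$

**Conclusion.** The discrete Taylor formula states that

$$g(\xi)=\sum_{j<k}\binom\xi j\mathsf D^jg(0)+\sum_{i=0}^{\xi-k}\binom{\xi-1-i}{k-1}\mathsf D^kg(i).$$

The first sum is a polynomial of degree less than $k$, so it has the same mean under $\mu$ and $\mu'$. The coefficients of the second sum total $\binom\xi k\le m^k$. The means of $g$ therefore differ by at most

$$10B\Gamma(2m/R)^k\le\Lambda(\Lambda m^2/N)^k.\qquad∎$$

### B.3 Proof of Theorem 3.3

Let $\mathcal D_a^+$ be $\mathcal D_a$ with every $\Delta_t$ drawn from $\mu_t^+$. Let $\mathcal D_0$ have these same inputs and an independent uniform label. It does not depend on $a$. Fix a query, and let $g_a,g_a^+,g_0$ be the three population gradients.

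**Removing the cue.** Condition on the words and change the position laws one block at a time. Since $\Delta_t$ is affine in $\xi_t$, Theorem 3.2 and (1) give

$$\|g_a-g_a^+\|\le n\Lambda(\Lambda m^2/N)^k. \tag{7}$$

**Removing the label.** Let $O(x)$ be the set of words occurring an odd number of times in $x$. Put $\chi_U(a)=\prod_{w\in U}a(w)$ and

$$\varphi(x)=\tfrac12\big(\nabla\ell(x,1)-\nabla\ell(x,-1)\big).$$

Then $\|\varphi\|\le\Lambda/2$ by (4), and

$$g_a^+-g_0=\sum_{U\subseteq\mathcal W}\chi_U(a)\,\mathbb E_{\mathcal D_0}[\varphi\,\mathbf 1_{O=U}].$$

For the moment, let $a$ be uniform on all of $\{\pm1\}^{\mathcal W}$. Parseval's identity gives

$$\mathbb E_a\|g_a^+-g_0\|^2\le\tfrac14\Lambda^2\max_U\Pr(O=U).$$

Write $\bar a$ for the mean of the $2n$ entries of $a$. Even moments of a sum of random signs are at most the corresponding Gaussian moments, so

$$\Pr(O=U)=\mathbb E_a[\chi_U(a)\bar a^{\,n}]\le\mathbb E_a\bar a^{\,n-1}\le\frac{(n-2)!!}{(2n)^{(n-1)/2}}\le2^{-(n-1)/2}.$$

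A uniform $a$ is balanced with probability at least $1/(2n+1)$. After conditioning on this event, the root mean square of $\|g_a^+-g_0\|$ is at most $n\Lambda2^{-n/4}$. With (7), every fixed query satisfies

$$\mathbb E_a\|g_a-g_0\|^2\le\delta^2. \tag{8}$$

**Adaptive queries.** Let $P_0$ be the transcript law on $\mathcal D_0$, including the learner's private randomness. Under $P_0$, the queries are independent of $a$. The chain rule for relative entropy and (8) give

$$\mathbb E_a\operatorname{KL}(P_0\|P_a)=\sum_{i=1}^S\mathbb E_{P_0}\mathbb E_a\frac{\|g_a^{(i)}-g_0^{(i)}\|^2}{2\tau^2}\le\frac{S\delta^2}{2\tau^2},$$

where $(i)$ denotes the $i$-th query. Pinsker's and Jensen's inequalities give the total variation bound.

Finally, replacing $a$ by $-a$ preserves the input law and negates the label, for both training and test distributions. A classifier independent of $a$ therefore has expected accuracy exactly $\frac12$. Passing from $P_0$ to $P_a$ changes this by at most the expected total variation distance. ∎

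### B.4 Proof of Proposition 3.4

In the first layer, give the start token score $\ln T$ and value $1$. Give all other tokens score and value $0$. A needle at distance $\Delta$ from the end receives

$$p(\Delta)=\frac{T}{2T-1-\Delta}.$$

In the second layer, give each word $w$ score $\ln((T-n)/n)$ and value $u(w)p(\Delta)$. Other scores and values are $0$. The output at the end token is

$$f=\frac1{2n}\sum_tu(w_t)p(\Delta_t).$$

With logistic loss and parameter $u$, this model is $O(\log T)$-regular at $u=0$. Since $y=b_ta(w_t)$, Lemma A.1 shows that the gradient coordinate for $w$ at $u=0$ is

$$-\frac{a(w)}{8n^2}\sum_t\mathbb E[b_tp(\Delta_t)].$$

We have

$$p[d_0,\dots,d_k]=\frac{T}{\prod_j(2T-1-d_j)}\ge\tfrac12(2T)^{-k}.$$

By (3), $\mathbb E[b_tp(\Delta_t)]\ge\frac14(2T)^{-k}$. So the coordinate has sign $-a(w)$ and magnitude at least $(2T)^{-k}/(32n)$.

Take $\tau=(2T)^{-k}/(32n^2)$. Noise reverses each sign with probability at most $e^{-n^2/2}$. A union bound completes the proof. ∎

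### B.5 Analysis of pretraining

Set

$$
Y=\bar\kappa+1+\ln\frac4\varepsilon,\qquad
S_2=\left\lceil\frac{16nJY^2}{\varepsilon}\right\rceil,
$$

$$
\delta_0=\min\left\{\frac1{64n^2S_1},\frac{\varepsilon}{8\lambda S_2}\right\},\qquad
\tau^2=\frac{\varepsilon\delta_0^2}{J(S_1+S_2)}.
$$

Each step updates at most $J$ coordinates. By Markov's inequality and a union bound, all noise vectors have norm at most $\delta_0$ with probability at least $1-\varepsilon$. We work on this event in B.5–B.7.

We use two standard facts about a convex function $\mathcal L$ whose gradient is $(1/\varrho)$-Lipschitz.

- A gradient step of size $\varrho$ is nonexpansive. Hence $S$ noisy steps end within $S\varrho\delta_0$ of $S$ exact steps.
- Exact descent from $0$ satisfies $\mathcal L(v_S)\le\mathcal L(v)+\|v\|^2/(2\varrho S)$ for every $v$.

**Lemma B.2.** With RoPE on, $M=\sum_t\alpha_tb_t$ lies in $[\frac12,1]$ on every training document. After phase 1,

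$$\|u-\kappa a\|_\infty\le\frac1{32n}\qquad\text{for some }\kappa\in[\tfrac14,\bar\kappa]. \tag{9}$$

*Proof.* By Lemma A.1, some needle has $b_t=1$. By (1), every such needle has unnormalized weight at least $T^{1.74}\ge3T$. Every other token has weight at most $1$. So needles with $b_t=1$ receive at least $\frac34$ of the attention, and $M\ge\frac12$.

The phase-1 loss is convex in $u$. By Lemma A.1, its second derivative in direction $v$ is at most

$$\tfrac14\mathbb E\sum_t\alpha_tv(w_t)^2\le\frac{\|v\|^2}{8n}.$$

Thus learning rate $2n$ is admissible.

At $u=\kappa a$ we have $yz=\kappa M$. By Lemma A.1, the gradient there is $-\frac{a}{2n}\mathbb E[M/(1+e^{\kappa M})]$. Exact descent therefore stays on this line, with

$$\kappa_0=0,\qquad\kappa_{i+1}=\kappa_i+\mathbb E\frac{M}{1+e^{\kappa_iM}}.$$

The sequence increases, and $\kappa_1\ge\frac14$. Each increment is at most $e^{-\kappa_i/2}$. Using $e^{x/2}\le1+x$ on $[0,1]$, we get $e^{\kappa_{i+1}/2}\le e^{\kappa_i/2}+1$. Hence $\kappa_{S_1}\le\bar\kappa$. Noise contributes at most $2nS_1\delta_0\le1/(32n)$. ∎

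### B.6 Proof of Theorem 4.1

By Lemma B.2, $yz\ge\frac18-\frac1{32n}>0$ on every training document. Each $\psi_j$ is odd and satisfies $0<\psi_j'\le\lambda$, so $y\psi_j(z)>0$. Every exact partial derivative in phase 2 is therefore negative. Only noise can decrease $c_j$, which gives $c_j\ge-S_2\delta_0/J$.

As a function of $z$, the output $f$ is odd, with derivative at least $1-\lambda S_2\delta_0>0$. Thus $\operatorname{sign}f=\operatorname{sign}z$, and the training error is zero.

Now take a test distribution and condition on the needle positions. All words share one key, so the weights $\alpha_t\ge0$ are then fixed, whatever the frequency, indices or temperature.

Generate each needle by drawing one positive and one negative word, then choosing between them with a uniform sign. Condition on the $n$ pairs. By (9), $u(w)$ has the sign of $a(w)$. The prediction is therefore a monotone Boolean function $F$ of the $n$ signs, while the label is their product.

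Let $\partial_tF$ be half the difference between the values of $F$ when sign $t$ is $+1$ and $-1$. Monotonicity gives $\partial_tF\ge0$, so the Fourier coefficients satisfy

$$|\widehat F([n])|\le\mathbb E\,\partial_tF=\widehat F(\{t\})\qquad\text{for every }t.$$

Since $\sum_t\widehat F(\{t\})^2\le1$, the correlation with the label is at most $1/\sqrt n$. ∎

### B.7 Proof of Theorem 5.1

**A good readout exists.** After the drop, every needle receives attention

$$\alpha=\frac{T^2}{nT^2+T-n}\in\left[\frac1{2n},\frac1n\right].$$

Put $\gamma=\alpha\kappa\ge1/(8n)$ and $A=\sum_ta(w_t)$, an odd integer. By (9),

$$|z-\gamma A|\le\gamma/4,\qquad|z|\le\bar\kappa+1.$$

For $0\le i\le(n-1)/2$, put $j(i)=\lfloor64ni\gamma\rfloor$. These indices are distinct and less than $J$, and $|\vartheta_{j(i)}-2i\gamma|\le\gamma/4$. Hence $z\pm\vartheta_{j(i)}$ has the sign of $A\pm2i$ and magnitude at least $1/(16n)$. Since $|\tanh x-\operatorname{sign}x|\le2e^{-2|x|}$,

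$$\left|\psi_{j(i)}(z)-\operatorname{sign}(A)\mathbf 1_{|A|>2i}\right|\le\frac1{2n}.$$

The label satisfies

$$y=(-1)^{(n-A)/2}=(-1)^{(n-1)/2}\operatorname{sign}(A)\Big(1+2\sum_{i=1}^{(n-1)/2}(-1)^i\mathbf 1_{|A|>2i}\Big).$$

Place the coefficients of this expansion at the indices $j(i)$ to obtain a vector $c^\circ$. It has $\|c^\circ\|_1=n$ and $\|c^\circ\|^2\le2n$, and so $y\sum_jc_j^\circ\psi_j(z)\ge\frac12$.

The readout $c^*=2Yc^\circ$ therefore gives $yf\ge\ln(4/\varepsilon)$ on every document of length $T$. It has zero error and loss at most $\varepsilon/4$.

**Recalibration finds a good readout.** The phase-2 loss is convex and $\sqrt J$-Lipschitz in $c$, with a $(J/4)$-Lipschitz gradient. The two facts in B.5 bound the final loss by

$$\frac\varepsilon4+\frac{8nY^2J}{2S_2}+\frac{S_2\delta_0}{\sqrt J}\le\frac{5\varepsilon}8.$$

Every mistake incurs loss at least $\ln2>\frac58$. This proves part 1.

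**Every length.** At length $T'$ we have $e^{\beta r}=sT^2$ and $T'-n=s(T-n)$. Each needle thus receives attention

$$\frac{sT^2}{nsT^2+s(T-n)}=\alpha,$$

wherever it is placed. The output equals that on a training document with the same words. This proves part 2.

**Regularity.** The proof of Lemma B.2 gives $\|u\|_\infty\le\bar\kappa+1$ throughout. Each phase-2 step has norm at most $(\sqrt J+\delta_0)/J\le1$, so $\|c\|\le S_2$. The function $\tanh$ is bounded and holomorphic on $|\operatorname{Im}x|<\pi/4$. The argument of Appendix A now gives $B$ polynomial in $r,\lambda,J,\bar\kappa$ and $S_2$. ∎

### B.8 Proof of Theorem 5.2

Run DroPE with $\varepsilon=1/20$ and $S_1=n$. By Theorem 5.1, its expected accuracy is at least $0.95^2>0.9$, at cost $\operatorname{poly}(n)$. For a large enough absolute $C$, and large $n$ or $N$, its maps are $B$-regular and $B\ge n(k+3)\ln T$. By Theorem 3.3, a successful NoPE learner has cost at least $0.64/\delta^2$.

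In part 1, $\Lambda m^2/N=\frac12$ and $\Lambda=\operatorname{poly}(n)$. Hence $\delta\le2n\Lambda2^{-n/4}$, which gives the exponential bound.

In part 2, $n$ and $\Lambda$ are $T^{o(1)}$, while $N\ge T/(4n)$ and $2^{-n/4}=T^{-\omega(1)}$. Hence $\delta\le T^{-k+o(1)}$, and the cost is at least $T^{2k-o(1)}$.

Conversely, Proposition 3.4 recovers $a$ at cost $T^{2k+o(1)}$, with probability tending to $1$. The learner then outputs the NoPE model with $u=a$ and the readout $c^*$ of B.7, which has zero error. ∎
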